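# How the Shift Governs the Two-Step Spectral Gradient Projection Method on Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-step spectral gradient projection method (TSSP) adds a shift $t>0$ to its secant vector to keep a Barzilai–Borwein parameter positive. We ask what happens as this safeguard is removed. We consider symmetric positive definite linear systems with extreme eigenvalues $\mu<L$, a unit initial trial step, and starting points in an explicit ball where the line search and the constraint are inactive. For $t\le L$, the error is reduced by a factor $\varepsilon$ in $O((L/\mu+L/t)\log(1/\varepsilon))$ iterations. As $t\to0$, the order $1/t$ is attained for every such matrix. When the matrix has two distinct eigenvalues, random starting points are much faster, and the logarithmic decrease of the error has an explicit limit law on the time scale $\sqrt{L/t}$. If $t,\varepsilon\to0$ with $\log(1/\varepsilon)$ at most a small power of $L/t$, the iteration count is then asymptotic in probability to $\nu^{-1}\sqrt{L/t}\,\log(1/\varepsilon)$, where $1\le\nu\le2-\mu/L$. The constant $\nu$ tends to $2$ as $\mu/L\to0$. In this limit, therefore, clustering the two eigenvalues makes the method twice as slow.

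**Keywords:** spectral gradient method; monotone equations; projection method; iteration complexity; Boole transformation

**MSC:** 65K05; 65F10; 90C30; 37E05; 60F05

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and let $\Lambda$ be closed and convex. Spectral projection methods look for $x^*\in\Lambda$ with $F(x^*)=0$ by combining two ingredients.

The first is the spectral parameter of Barzilai and Borwein (BB) [1], who proved R-superlinear convergence of their gradient method on two-dimensional strictly convex quadratics. For a Hessian with extreme eigenvalues $\mu$ and $L$, Yang and Yuan [2] showed that the worst asymptotic factor is $(L-\mu)/(L+\mu)$; see also Li et al. [3]. Thus the BB method itself is fast when the eigenvalues are clustered.

The second is the hyperplane projection of Solodov and Svaiter [4]. Zhang and Zhou [5] combined it with a shifted BB parameter, Yu et al. [6] added convex constraints, and Liu and Duan [7] proved linear convergence of related methods. Yoon et al. [8, Theorem 3.4] gave an explicit rate for the projection step with trial point $z=x-\lambda F(x)$. If $F$ is $\mu$-strongly monotone and $\|F(z)-F(x)\|\le\vartheta\|F(x)\|$ with $\vartheta<1$, the squared error contracts by the factor $1-2(1-\vartheta)\lambda\mu/(1+\vartheta)^2$.

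The TSSP method of Awwal et al. [9] differs from the one-step methods in that it probes $F$ along the current residual and computes a shifted BB parameter from that probe. The shift $t$ serves in [9] to bound this parameter. The analysis there assumes that $t$ exceeds the Lipschitz constant, while the experiments use $t=0.01$, and clustered eigenvalues are expected to be favourable. This suggests a question that does not seem to have been asked: *how does the iteration count behave as $t\to0$?*

We study it for symmetric positive definite linear systems with $\mu<L$, under the local Assumption 1 below.

1. For $t\le L$, the count is $O((L/\mu+L/t)\log(1/\varepsilon))$, whereas the bound of [8] gives $O(L^2(\mu t)^{-1}\log(1/\varepsilon))$. As $t\to0$, the order $1/t$ is attained for every such matrix (Theorem 1).
2. For finely spread spectra, a lower bound on the scale $t^{-1/2}$ holds for all the usual shifted BB parameters, as long as no backtracking occurs (Theorem 2).
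3. For two distinct eigenvalues and a random start, we find the limit law of the error as $t\to0$, and the exact constant in the count $\nu^{-1}\sqrt{L/t}\log(1/\varepsilon)$ over a range of tolerances (Theorem 3 and Corollary 1). This is the main result.

The gain from $1/t$ to $t^{-1/2}$ comes from chaotic motion of the error direction. Dynamical and chaotic behaviour of gradient methods has been studied by Pronzato et al. [10] and van den Doel and Ascher [11]. The limiting map here is a generalized Boole transformation, whose action on Cauchy laws is known [12,13]. Treating rare events through a perturbed transfer operator follows the viewpoint of Keller and Liverani [14], although we prove the required estimates directly. Theorem 2 adapts the classical Chebyshev argument for lower bounds [15].

Section 2 describes the scheme and its worst case. Section 3 treats random starting points, Section 4 derives iteration counts, and Section 5 concludes. Norms of vectors are Euclidean.

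## 2. The Two-Step Scheme and Its Worst-Case Analysis

We recall the method with initial trial step $1$, the value used in the experiments of [9]. Its parameters are $t>0$, $c\ge1$ and $\sigma,\varrho\in(0,1)$.

**Algorithm 1 (TSSP [9]).** Given $x_k$ with $F(x_k)\ne0$:

- **Step 1.** Set $w_k=x_k-\alpha_k\lambda_k^IF(x_k)$, where $\alpha_k\lambda_k^I>0$.
- **Step 2.** Set $v_k=F(w_k)-F(x_k)+t(w_k-x_k)$, $\lambda_k=\langle v_k,w_k-x_k\rangle/\|v_k\|^2$ and $d_k=-\lambda_kF(x_k)$.
- **Step 3.** Set $z_k=x_k+\beta_kd_k$, with the largest $\beta_k\in\{1,\varrho,\varrho^2,\dots\}$ such that $-\langle F(z_k),d_k\rangle\ge\sigma\beta_k\|d_k\|^2\|F(z_k)\|^{1/c}$.
- **Step 4.** Set $x_{k+1}=P_\Lambda[x_k-\gamma_kF(z_k)]$, where $\gamma_k=\langle F(z_k),x_k-z_k\rangle/\|F(z_k)\|^2$ and $P_\Lambda$ is the projection onto $\Lambda$.

Write $e_k=x_k-x^*$.

**Assumption 1.**

(i) $F(x)=A(x-x^*)$, where $A$ is symmetric with eigenvalues in $[\mu,L]$ and $\mu>0$.

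(ii) $\Lambda$ contains the closed ball with centre $x^*$ and radius $\|e_0\|>0$.

(iii) $\sigma(2L\|e_0\|)^{1/c}\le t$.

For the choice $\sigma=t$ made in [9], condition (iii) reads $\|e_0\|\le1/(2L)$.

**Lemma 1.** *Under Assumption 1, $\beta_k=1$, the projection $P_\Lambda$ is inactive, and $\|e_k\|$ is nonincreasing. Moreover,*

$$e_{k+1}=\big(I-\gamma_kA(I-\lambda_kA)\big)e_k. \tag{1}$$

*With $g=Ae_k$, $A_t=A+tI$ and the index $k$ omitted,*

$$\lambda=\frac{\langle A_tg,g\rangle}{\|A_tg\|^2},\qquad s:=1-\frac{\langle A_tg,g\rangle^2}{\|A_tg\|^2\|g\|^2},\qquad \gamma=\frac{\lambda(s+\lambda t)}{s+2\lambda ts+\lambda^2t^2}, \tag{2}$$

*and*

$$\frac{t}{L+t}\|F(x_k)\|\le\|F(z_k)\|\le2\|F(x_k)\|. \tag{3}$$

**Proof of Lemma 1.** Suppose $\|e_k\|\le\|e_0\|$. Since $v_k=A_t(w_k-x_k)$, the formula for $\lambda$ holds, and $1/(L+t)\le\lambda\le1/t$.

The vector $h=g-\lambda A_tg$ is orthogonal to $A_tg$, so $\langle h,g\rangle=\|h\|^2=s\|g\|^2$. For $z=x_k+d_k$ we have $F(z)=h+\lambda tg$. Hence

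$$\langle F(z),g\rangle=(s+\lambda t)\|g\|^2,\qquad \|F(z)\|^2=(s+2\lambda ts+\lambda^2t^2)\|g\|^2 .$$

In particular, $-\langle F(z),d_k\rangle\ge t\|d_k\|^2$ and $\|F(z)\|\le2\|g\|\le2L\|e_0\|$. By Assumption 1(iii), the unit step is accepted, which gives (2) and (3).

Put $\hat e=z-x^*$. Expanding the square gives

$$\|e_k\|^2-\|e_k-\gamma F(z)\|^2=\gamma^2\|F(z)\|^2+2\gamma\langle A\hat e,\hat e\rangle\ge0. \tag{4}$$

Thus $P_\Lambda$ is inactive, (1) holds, and the induction continues. □

**Remark 1.**

(i) Under Assumption 1 the iterates do not depend on $c$, $\sigma$, $\varrho$ or the probe length. Only $t$ remains.

(ii) Put $t=0$ in (1)–(2), with $g$ not an eigenvector. Then $\gamma=\lambda$, so the recursion is the extragradient method [16] with the minimal residual stepsize. The new residual is $g-\lambda Ah$, and $\langle Ah,g\rangle=\langle h,Ag\rangle=0$. *Hence the residual norm of the unshifted recursion never decreases.* Identity (4) remains valid.

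(iii) If $A=LI$, then $e_{k+1}=\frac{t}{L+t}e_k$, and a small shift is beneficial. Test problems 2, 4 and 6 of [9] have scalar Jacobians at their solutions. Theorem 1 shows that scalar matrices are exceptional.

We next record the recursion on an invariant plane. It is unchanged when $(A,t)$ is replaced by $(A/L,t/L)$, so take $L=1$. Let $e$ have coordinates $(e^{(1)},e^{(2)})$ along unit eigenvectors for the eigenvalues $a\in(0,1)$ and $1$. Define

$$\delta=1-a,\qquad q=a\delta,\qquad y=e^{(1)}/e^{(2)},\qquad u=qy .$$

We call $y$ the slope. The coordinates of $g$ have ratio $u/\delta$, so

$$\lambda=\frac{(a+t)u^2+(1+t)\delta^2}{(a+t)^2u^2+(1+t)^2\delta^2},\qquad s=\frac{\delta^4u^2}{(u^2+\delta^2)\big((a+t)^2u^2+(1+t)^2\delta^2\big)}. \tag{5}$$

One iteration multiplies the coordinates of $e$ by

$$m_1=1-\gamma a(1-\lambda a),\qquad m_2=1-\gamma(1-\lambda).$$

It therefore sends $u$ to $f_t(u)$ and decreases $\log\|e\|$ by $\ell_t(u)$, where

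$$f_t(u)=u\,\frac{m_1}{m_2},\qquad \ell_t(u)=-\frac12\log\frac{u^2m_1^2+q^2m_2^2}{u^2+q^2}\ge0. \tag{6}$$

**Theorem 1.** *Let Assumption 1 hold.*

*(i) For all $k$,*

$$\|e_{k+1}\|^2\le\Big(1-\frac1K\Big)\|e_k\|^2,\qquad K=1+(L+t)\Big(\frac1{4t}+\frac1\mu\Big).$$

*(ii) Suppose $L$ and $aL$ are eigenvalues of $A$, with $0<a<1$. For each sufficiently small $t$ there is a direction of $e_0$ such that, for all $k$,*

$$\|e_k\|=\Big(1-R_t\frac tL\Big)^k\|e_0\|,\qquad\text{where}\qquad \lim_{t\to0}R_t=\frac{2(2-a)}{q(2-q)}.$$

**Proof of Theorem 1.** (i) Since $s,\lambda t\in[0,1]$, the denominator of $\gamma$ in (2) is at most $2(s+\lambda t)$. Thus $\gamma\ge\lambda/2$. The same denominator is also at most

$$(s+\lambda t)^2+s\le(s+\lambda t)^2\Big(1+\frac1{4\lambda t}\Big).$$

By (4),

$$\|e_k\|^2-\|e_{k+1}\|^2\ge\frac{\|\lambda g\|^2}{1+1/(4\lambda t)}+\lambda\mu\|\hat e\|^2 .$$

As $e_k=\lambda g+\hat e$, the Cauchy–Schwarz inequality gives

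$$\|e_k\|^2\le\Big(1+\frac1{4\lambda t}+\frac1{\lambda\mu}\Big)\big(\|e_k\|^2-\|e_{k+1}\|^2\big).$$

Now use $1/\lambda\le L+t$.

(ii) Take $L=1$ and $u=\sqrt t\,v$. By (2) and (5), locally uniformly in $v>0$,

$$\gamma\to1+v^{-2},\qquad \frac{1-\lambda}t\to1-\frac{av^2}\delta,\qquad m_1+m_2\to2-q(1+v^{-2}).$$

The last limit changes sign at $v_*^2=q/(2-q)$. Hence $m_1=-m_2$ at some $v_t\to v_*$. The multipliers are even in $u$, so this orbit alternates between $u$ and $-u$, and each step multiplies the error norm by $|m_2|$. Finally,

$$\frac{1-m_2}t\to\frac2q\Big(1-\frac{a^2}{2-q}\Big)=\frac{2(2-a)}{q(2-q)}. \qquad □$$

The next bound uses only the inequality $\lambda_k\ge1/(L+t)$. This holds for both shifted BB parameters, computed from any secant pair, and for their geometric and convex means.

**Theorem 2.** *Let $0<\mu<L$, and let $A$ have orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_n$ with eigenvalues $\frac{L+\mu}2+\frac{L-\mu}2\cos\phi_i$. Suppose every point of $[0,\pi]$ is within $\Delta$ of some $\phi_i$. If (1) holds with any $\gamma_k\ge0$ and $\lambda_k\ge1/(L+t)$, then for $k\le1/(4\Delta)$,*

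$$\|e_k\|\ge\frac12\min_i|\langle e_0,\mathbf v_i\rangle|\,\exp\Big(-4k\sqrt{\frac t{L-\mu}}\Big).$$

**Proof of Theorem 2.** We have $e_k=Q(A)e_0$, where $Q(x)=\prod_{j<k}(1-\gamma_jx(1-\lambda_jx))$. Every factor is at least $1$ at $x=L+t$. The extremal property of the Chebyshev polynomial of degree $2k$ gives

$$1\le Q(L+t)\le\cosh\Big(2k\operatorname{arccosh}\Big(1+\frac{2t}{L-\mu}\Big)\Big)\max_{[\mu,L]}|Q|\le e^{4k\sqrt{t/(L-\mu)}}\max_{[\mu,L]}|Q|.$$

By Bernstein's inequality for trigonometric polynomials, $|Q|$ is at least $(1-2k\Delta)\max_{[\mu,L]}|Q|$ at some eigenvalue. Since $2k\Delta\le1/2$, the result follows. □

## 3. Random Starting Points and Their Convergence Analysis

**Assumption 2.** The matrix $A$ has exactly two distinct eigenvalues $\mu<L$, of any multiplicities. Let $y_0$ be the norm of the $\mu$-component of $e_0$ divided by that of its $L$-component. The variable $y_0$ has a probability density that does not depend on $t$.

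For example, the direction of $e_0$ may be uniform on the sphere. The iterates stay in the plane spanned by the two components of $e_0$, so (5)–(6) apply with $a=\mu/L$.

We put $\omega=\sqrt{t/L}$ and take $L=1$ in the lemmas and proofs. The letters $C$ and $c_0$ denote large and small positive constants that depend only on $a$ and may change between occurrences.

**Definition 1.** Let $D(y)=\sum_{j\ge0}\ell_0(f_0^j(qy))$ be the total decrease of $\log\|e\|$ under the unshifted recursion started at slope $y$. Set

$$J(y)=\tfrac12\log(1+y^2)+D(y),$$

$$\Phi(\theta)=\frac1\pi\int_{\mathbb R}\frac{1-e^{-\theta J(y)}}{y^2}\,dy,\qquad \nu(a)=\frac1\pi\int_{\mathbb R}\frac{J(y)}{y^2}\,dy .$$

**Lemma 2.** *We have $c_0\le f_0(u)/u\le1-c_0$ and*

$$0\le D(y)\le\frac12\log\frac{1+y^2}{1+a^2y^2}.$$

*Furthermore, $1\le\nu(a)\le2-a$, and $\nu(a)\to2$ as $a\to0$.*

**Proof of Lemma 2.** At $t=0$ we have $\lambda\in[1,1/a]$ and

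$$m_1=1-a\lambda+a^2\lambda^2\in[3/4,1],\qquad m_2=1-\lambda+\lambda^2\ge1 .$$

The multipliers are never both equal to $1$ on this compact interval, which proves the first claim.

Start from $e=(y,1)$. The slope tends to $0$, so the error and residual norms have the same limit. By Remark 1(ii), this limit lies between $\sqrt{1+a^2y^2}$ and $\sqrt{1+y^2}$. This proves the bounds on $D$. Those on $\nu$ follow from $\int_{\mathbb R}y^{-2}\log(1+r^2y^2)\,dy=2\pi r$ for $r>0$.

The limit of the error norm also equals the product of the multipliers $m_2$ along the orbit. Hence $J(y)=\log(1+y^2)-\sum_j\log m_2$. By (5), $\lambda-1\le a^3y_j^2$ at slope $y_j$. If $a\le1/4$ and $a^3y^2\le1$, then $\lambda\le2$ and $m_1\le1-a/2$ along the orbit, so

$$0\le\sum_j\log m_2\le2a^3y^2\sum_j(1-a/2)^{2j}\le4a^2y^2 .$$

Dominated convergence gives $\nu(a)\to2$. □

We now compare $f_t$ with simpler maps in three regions. One of these is the generalized Boole transformation

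$$T(u)=(1-q)u-qt/u .$$

The notation $E=O_2(\rho)$ means $|E|+|uE'|+|u^2E''|\le C\rho$.

**Lemma 3.** *(i) If $\chi:=t(u^2+u^{-2})\le c_0$, then $f_t=f_0+uO_2(\chi)$ and $\ell_t=\ell_0+O_2(\chi)$. In this region $f_t'$, $uf_t''$ and $u\ell_t'$ are bounded.*

*(ii) If $\rho:=u^2+t+t^2/u^2\le c_0$, then $\ell_t=O(\rho)$ and*

$$f_t(u)=(1-q)u\,\big(1+O_2(\rho)\big)-\frac{qt}u\big(1+O_2(\rho)\big).$$

*(iii) Let $\eta$ be small and let $t$ be at most a sufficiently high power of $\eta$. On $\eta\le|\xi|\le1/\eta$, the functions*

$$f_t(t\xi)+q/\xi\qquad\text{and}\qquad\ell_t(t\xi)-\tfrac12\log(1+\xi^{-2})$$

*are $O(t\eta^{-C})$, together with their first two derivatives in $\xi$.*

**Proof of Lemma 3.** (i) By (5), $\lambda$ and $s\cdot(u^2+u^{-2})$ are smooth positive functions of $(t,u^2)$ on the compactified set $[0,1]\times[0,\infty]$. Hence $t/s=O_2(\chi)$. Dividing the numerator and denominator of $\gamma$ by $s$ gives $\gamma=\lambda|_{t=0}+O_2(\chi)$. So $m_1$ and $m_2$ differ by $O_2(\chi)$ from their unshifted values, which are $O_2(1)$ and at least $3/4$. Now use (6).

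(ii) Let $E$ stand for any function of $(u^2,t,t^2/u^2)$ that is analytic near the origin and vanishes there. This class is preserved by $u\partial_u$, so $E=O_2(\rho)$. With $S=s/u^2$, we have $S=1+E$, $\lambda=1+E$, and

$$\gamma=\frac{\lambda(S+\lambda t/u^2)}{S+2\lambda tS+\lambda^2t^2/u^2}=1+E+\frac t{u^2}(1+E).$$

Since $1-\lambda$ is a combination of $u^2$ and $t$ with analytic coefficients, $m_2=1+E$. Also $m_1=1-\gamma(q+E)$. This gives the expansion of $f_t$. The bound on $\ell_t$ follows from $f_t^2=O(\rho)$ and

$$\ell_t=-\log m_2-\frac12\log\frac{q^2+f_t^2}{q^2+u^2}.$$

(iii) For $u=t\xi$,

$$t\gamma=\frac{\lambda(t\xi^2S+\lambda)}{\xi^2S(1+2\lambda t)+\lambda^2}.$$

By (5), each of $\lambda$, $S$ and $(1-\lambda)/t$ equals $1+O(t\eta^{-C})$ in $C^2$. With errors of the same form,

$$t\gamma=\frac1{1+\xi^2},\qquad m_2=\frac{\xi^2}{1+\xi^2},\qquad um_1=-\frac{q\xi}{1+\xi^2}.$$

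In particular $m_2\ge\eta^2/4$. Substitution in (6) completes the proof. □

Write $f_\#p$ for the density of the image of $p(u)\,du$ under $f$. For $\theta\in[0,1]$, define

$$\mathcal Lp=(f_t)_\#\big(e^{-\theta\ell_t}p\big),\qquad \mathcal Pp=T_\#p .$$

For small $t$ both maps are nonconstant rational functions, so $\mathcal L$ and $\mathcal P$ are well defined and have norm at most $1$ on $L^1(\mathbb R)$. All estimates below are uniform in $\theta\in[0,1]$.

For $\operatorname{Im}\zeta>0$, let $P_\zeta(u)=\operatorname{Im}\zeta/(\pi|u-\zeta|^2)$ be the Cauchy density, and put $\pi_t=P_{i\omega}$. The map $T$ preserves the upper half-plane. Applying the Poisson formula to a bounded harmonic function composed with $T$ gives the known identities [12,13]

$$\mathcal PP_\zeta=P_{T(\zeta)},\qquad \mathcal P\pi_t=\pi_t . \tag{7}$$

We also need a comparison inequality. Let $p$ be $C^1$ on finitely many compact intervals and zero elsewhere. Let $f,\tilde f$ be $C^2$ on these intervals, with derivatives of the same strict sign, and put $f_{[r]}=f+r(\tilde f-f)$. Then

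$$\|\tilde f_\#p-f_\#p\|_1\le\sup_{0\le r\le1}\operatorname{Var}\Big(\frac{p\,(\tilde f-f)}{f_{[r]}'}\Big), \tag{8}$$

where the total variation includes the jumps at the endpoints. Indeed, for smooth $\varphi$ with $|\varphi|\le1$,

$$\frac d{dr}\int\varphi(f_{[r]})\,p=\int(\varphi\circ f_{[r]})'\,\frac{p\,(\tilde f-f)}{f_{[r]}'},$$

and (8) follows by integration by parts.

**Lemma 4.** *Let $p$ be $C^1$ with $|p|+|up'|\le M\pi_t$. Let $\omega\le\eta\le c_0$ and $I_\eta=\{t/\eta\le|u|\le\eta\}$. Then*

$$\|(\mathcal L-\mathcal P)(p1_{I_\eta})\|_1\le CM\omega\eta,\qquad \|(\mathcal L-\mathcal P)p\|_1\le CM\omega .$$

**Proof of Lemma 4.** On $I_\eta$ we have $\rho\le3\eta^2$. The bound $\pi_t\le\min\{\omega/u^2,1/\omega\}$ gives

$$\int_{I_\eta}\rho\,\pi_t\le C\omega\eta,\qquad |u|\rho\,\pi_t\le C\omega\eta\quad\text{on }\partial I_\eta .$$

By Lemma 3(ii), dropping the weight $e^{-\theta\ell_t}$ costs at most $CM\omega\eta$.

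Apply (8) with $f=T$ and $\tilde f=f_t$. The two terms of $T'=1-q+qt/u^2$ are positive, so Lemma 3(ii) gives $(f_t-T)/f_{[r]}'=uE$ with $|E|+|uE'|\le C\rho$. The variation of $puE1_{I_\eta}$ is therefore at most $CM\omega\eta$. This proves the first bound.

For the second, take $\eta=c_0$ and note that the complement of $I_\eta$ has $\pi_t$-mass $O(\omega)$. □

**Lemma 5.** *Let $H=H(\zeta)=|\zeta-i\omega|^2/(\omega\operatorname{Im}\zeta)$. For small $t$ and all $j\ge0$,*

$$\|\mathcal L^jP_\zeta-\pi_t\|_1\le C(1-q)^{j/2}H^{1/2}+Cj\omega(1+H)^2 .$$

**Proof of Lemma 5.** We have $T(\zeta)-i\omega=(\zeta-i\omega)((1-q)\zeta-iq\omega)/\zeta$. Since $q\le1/4$,

$$\frac{H(T\zeta)}{H(\zeta)}=\frac{|(1-q)\zeta-iq\omega|^2}{(1-q)|\zeta|^2+qt}\le\frac{(1-q)^2|\zeta|^2+q^2t}{(1-q)|\zeta|^2+qt}\le1-q .$$

Put $W(\zeta)=(\zeta-i\omega)/(\zeta+i\omega)$. Then

$$\frac{P_\zeta(u)}{\pi_t(u)}=\frac{1-|W(\zeta)|^2}{|W(u)-W(\zeta)|^2},\qquad |W(\zeta)|^2=\frac H{H+4}.$$

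For real $u$ we have $|W(u)|=1$, $|uW'(u)|\le1$ and $|u\pi_t'|\le2\pi_t$. It follows that

$$\|P_\zeta-\pi_t\|_1\le CH^{1/2},\qquad P_\zeta+|uP_\zeta'|\le C(1+H)^2\pi_t .$$

Now use (7), Lemma 4 and the identity $\mathcal L^j-\mathcal P^j=\sum_{l<j}\mathcal L^{j-1-l}(\mathcal L-\mathcal P)\mathcal P^l$. □

The next lemma shows that regular densities relax to $\pi_t$ in logarithmically many steps, while $\log\|e\|$ decreases by $D$.

**Lemma 6.** *There is $C_1$ such that the following holds for every sufficiently small fixed $b>0$ and all sufficiently small $t$. Put $\eta=t^b$ and $j_*=\lceil C_1\log(1/t)\rceil$. If $p$ is supported in $U=\{\eta^2\le|u|\le\eta^{-2}\}$ and $\operatorname{Var}p\le\eta^{-3}$, then*

$$\Big\|\mathcal L^{j_*}p-\pi_t\int p(u)e^{-\theta D(u/q)}\,du\Big\|_1\le\eta .$$

**Proof of Lemma 6.** No exponent of $\eta$ below depends on $b$. We choose $b$ last, so that $t$ is smaller than each of the finitely many powers of $\eta$ required.

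*Step 1: avoiding the critical points of $f_0$.* The rational function $f_0(u)/u$ has positive limits at $0$ and $\infty$. Choose $R$ so that $f_0'\ge c_0$ for $|u|\ge R$ and for $|u|\le1/R$. By Lemma 2, a fixed iterate $f_0^{j_0}$ maps $[-R,R]$ into $[-1/R,1/R]$. There is also $j_1=O(\log(1/\eta))$ with $|f_0^{j_1-j_0}|\le\eta^4$ on $U$. Up to time $j_1$, orbits from $U$ stay in $\eta^C\le|u|\le\eta^{-2}$.

The derivative $(f_0^{j_0})'$ is a nonzero rational function. Hence

$$Z=\{|u|\le R:\ |(f_0^{j_0})'(u)|<\eta^N\}$$

has measure at most $C\eta^{N/C}$, with $C$ independent of $N$. Call $x\in U$ *bad* if the first point of its $f_0$-orbit in $[-R,R]$ lies in $Z$, and *good* otherwise.

On $|u|>R$ the map $f_0$ is injective and $f_0'\ge c_0$. So the bad set has measure at most $(j_1+1)c_0^{-j_1}|Z|$. Fix $N$ large enough that this is at most $\eta^5$. For good $x$,

$$|(f_0^{j_1})'(x)|\ge c_0^{j_1}\eta^N\ge\eta^C .$$

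Since $f_0'$ is bounded, every factor and every partial product in this derivative has modulus between $\eta^C$ and $\eta^{-C}$.

*Step 2: the orbit of a good point.* Let $x$ be good and put $u_j=f_t^j(x)$. The functions $f_0$, $f_0'$ and $\ell_0$ are globally Lipschitz. By Lemma 3(i) and induction, for $j\le j_1$ the quantities $u_j$, $f_t'(u_j)$ and $\ell_t(u_j)$ differ from their unshifted counterparts by at most $C^{j_1}t\eta^{-C}$. This is again of the form $t\eta^{-C}$. In particular, $|u_{j_1}|\le2\eta^4$, and the derivative bounds of Step 1 persist.

Let $j_2$ be the first index with $|u_{j_2}|\le R_1\omega$, where $R_1$ is a large constant. For $j_1\le j<j_2$, Lemma 3(i) shows that $u_{j+1}/u_j$ and $f_t'(u_j)$ both equal

$$1-q+O(u_j^2+t/u_j^2).$$

Thus $u_{j+1}/u_j\in[1/2,1-q/2]$, and the error terms have a bounded sum. It follows that $j_2\le C\log(1/t)$ and $R_1\omega/2\le|u_{j_2}|\le R_1\omega$, and that

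$$\eta^C\le\Big|\frac{(f_t^j)'(x)}{u_j}\Big|\le\eta^{-C}\quad(j\le j_2),\qquad |f_t'(u_j)|\ge\eta^C\quad(j<j_2). \tag{9}$$

For $j_1\le j<j_2$, Lemma 3(ii) gives $\ell_t(u_j)=O(u_j^2)$. Also $D(y)\le y^2/2$. Therefore

$$\sum_{j<j_2}\ell_t(u_j)=D(x/q)+O(\eta^8). \tag{10}$$

*Step 3: transporting a narrow Cauchy density.* For a large constant $N'$, put

$$\zeta_j=u_j+i\eta^{N'}|(f_t^j)'(x)|,\qquad r_j=(\operatorname{Im}\zeta_j/|u_j|)^{1/2}\le\eta^{N'/2-C}.$$

For $j<j_2$, the affine map $f$ tangent to $f_t$ at $u_j$ sends $P_{\zeta_j}$ exactly to $P_{\zeta_{j+1}}$.

Outside the window $|u-u_j|\le r_j|u_j|$, the density $P_{\zeta_j}$ has mass at most $r_j$. Inside the window, Lemma 3(i) bounds each of

$$|\ell_t-\ell_t(u_j)|,\qquad |f_t'-f'|,\qquad |u-u_j|\,|f_t''|,\qquad \frac{|f_t-f|}{|u-u_j|}$$

by $Cr_j$. Moreover, $|u-u_j|P_{\zeta_j}\le1$ and $|u-u_j||P_{\zeta_j}'|\le2P_{\zeta_j}$. For large $N'$, (9) allows us to apply (8) on the window, and we obtain

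$$\big\|\mathcal LP_{\zeta_j}-e^{-\theta\ell_t(u_j)}P_{\zeta_{j+1}}\big\|_1\le r_j\eta^{-C}.$$

Fix $N'\ge12$ so that this is at most $\eta^8$. Summing over $j<j_2$ and using (10) gives

$$\big\|\mathcal L^{j_2}P_{\zeta_0}-e^{-\theta D(x/q)}P_{\zeta_{j_2}}\big\|_1=O(\eta^7).$$

By (9), $H(\zeta_{j_2})\le\eta^{-N'-C}\le t^{-1/8}$ for small $b$. Choose $C_1$ large and apply Lemma 5 with $j=j_*-j_2$. Its error is $O(t^{1/4}\log(1/t))=O(\eta^7)$. Hence, for every good $x$,

$$\big\|\mathcal L^{j_*}P_{x+i\eta^{N'}}-e^{-\theta D(x/q)}\pi_t\big\|_1=O(\eta^7). \tag{11}$$

*Step 4: superposition.* We have $\|p\|_\infty\le\eta^{-3}$ and $\|p\|_1\le2\eta^{-5}$, and so

$$\|p(\cdot-h)-p\|_1\le\min\{|h|\eta^{-3},4\eta^{-5}\}\le2|h|^{1/2}\eta^{-4}.$$

Thus $p$ differs in $L^1$ from $\int p(x)P_{x+i\eta^{N'}}\,dx$ by $O(\eta^{N'/2-4})=O(\eta^2)$. Bad points contribute $O(\eta^2)$ to this integral. Integrating (11) against $p$ over the good points gives a further error $O(\eta^2)$. The total is at most $\eta$ for small $t$. □

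The function $\Phi$ now appears as the first-order defect in the invariance of $\pi_t$.

**Lemma 7.** *With $\eta$ and $j_*$ as in Lemma 6, and $b$ sufficiently small,*

$$\big\|\mathcal L^{j_*}(\mathcal L\pi_t-\pi_t)+\omega\Phi(\theta)\pi_t\big\|_1=O(\omega\eta).$$

**Proof of Lemma 7.** For $r\in\{1,1-q,q\}$, define

$$p_r(u)=\frac r{\pi u^2}\,1_{\{r\eta\le|u|\le r/\eta\}}.$$

These three functions have the same integral. By (7), $\mathcal L\pi_t-\pi_t=(\mathcal L-\mathcal P)\pi_t$. We split $\pi_t$ according to the size of $|u|$.

- The part on $I_\eta$ contributes $O(\omega\eta)$, by Lemma 4.
- The parts on $|u|<\eta t$ and $|u|>1/\eta$ have mass $O(\omega\eta)$.
- On $\eta\le|u|\le1/\eta$, the density equals $\omega p_1$ up to an $L^1$ error $O(\omega t\eta^{-3})$. There $T(u)=(1-q)u+O(t\eta^{-C})$ in $C^2$. By (8), this part contributes $\omega(\mathcal Lp_1-p_{1-q})+O(\omega\eta)$.
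- On $\eta t\le|u|\le t/\eta$, put $u=t\xi$. The measure is $(\omega/\pi)\,d\xi$, up to the same $L^1$ error. By Lemma 3(iii) and (8), both maps may be replaced by $\xi\mapsto-q/\xi$, which sends $d\xi/\pi$ to $p_q$. Including the weight, this part contributes $\omega\big((1+u^2/q^2)^{-\theta/2}-1\big)p_q+O(\omega\eta)$.

Consequently, in $L^1$,

$$\omega^{-1}(\mathcal L\pi_t-\pi_t)=\mathcal Lp_1-p_{1-q}-p_q+(1+u^2/q^2)^{-\theta/2}p_q+O(\eta).$$

The functions $p_r$ and the weighted $p_q$ are supported in $U$ and have variation $O(\eta^{-2})$, so Lemma 6 applies to them. The extra factor $\mathcal L$ in the first term costs $O(\omega/\eta)=O(\eta)$, by Lemma 4. Applying $\mathcal L^{j_*}$ therefore gives, up to $O(\eta)$, the density $\pi_t$ multiplied by

$$\int\big(e^{-\theta D(u/q)}-1\big)(p_1-p_{1-q}-p_q)\,du+\int\big(e^{-\theta J(u/q)}-1\big)p_q\,du .$$

By Lemma 2, both differences of exponentials are $O(\min\{1,u^2\})$. The function $p_1-p_{1-q}-p_q$ is $O(u^{-2})$ and vanishes on $\eta\le|u|\le q/\eta$, so the first integral is $O(\eta)$. The substitution $u=qy$ shows that the second is $-\Phi(\theta)+O(\eta)$. □

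Let $S_\tau$ be the sum of $J(y)$ over the points $(\tau',y)$, $\tau'\le\tau$, of a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $d\tau'\,dy/(\pi y^2)$, independent of $y_0$. This is an increasing Lévy process with

$$\mathbb Ee^{-\theta S_\tau}=e^{-\tau\Phi(\theta)},\qquad \mathbb ES_\tau=\nu(a)\tau .$$

**Theorem 3.** *Fix $A$ and the law of $y_0$ as in Assumption 2, and let Assumption 1 hold for each $t$. Put $X_k=\log(\|e_0\|/\|e_k\|)$ and $\omega=\sqrt{t/L}$. There is $b>0$, depending only on $a=\mu/L$, such that the following hold as $t\to0$ with $k=k(t)$.*

*(i) If $k\omega\to\tau\in(0,\infty)$, then $X_k$ converges in distribution to $D(y_0)+S_\tau$.*

*(ii) If $k\omega\to\infty$ and $k\omega\le\omega^{-b}$, then $X_k/(k\omega)\to\nu(a)$ in probability.*

**Proof of Theorem 3.** Fix $b<1/4$ small enough for Lemmas 6 and 7, and put $\psi=\mathcal L^{j_*}\pi_t$. Lemma 4 gives $\|\psi-\pi_t\|_1\le Cj_*\omega=O(\eta)$. By Lemma 7,

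$$\mathcal L\psi=(1-\omega\Phi(\theta))\psi+O(\omega\eta)\quad\text{in }L^1 .$$

Since $\|\mathcal L\|\le1$ and $0\le\Phi(\theta)\le2$, iteration gives

$$\|\mathcal L^k\pi_t-e^{-k\omega\Phi(\theta)}\pi_t\|_1=O\big(\eta(1+k\omega)\big).$$

Let $p$ be the density of $qy_0$. Approximate it in $L^1$ by $C^1$ functions with compact support in $\mathbb R\setminus\{0\}$. Lemma 6 then shows that

$$\big\|\mathcal L^{j_*}p-\mathbb E\big[e^{-\theta D(y_0)}\big]\pi_t\big\|_1\to0 .$$

By the definition of $\mathcal L$, we have $\mathbb Ee^{-\theta X_k}=\int\mathcal L^kp$. As $j_*\omega\to0$, we conclude that, uniformly in $\theta\in[0,1]$ and $k\ge j_*$,

$$\mathbb Ee^{-\theta X_k}=\mathbb E\big[e^{-\theta D(y_0)}\big]\,e^{-k\omega\Phi(\theta)}+O(\eta k\omega)+o(1). \tag{12}$$

In case (i), the Laplace transforms converge on $[0,1]$ to that of $D(y_0)+S_\tau$. By analyticity, this interval determines every subsequential limit law, which proves (i).

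In case (ii), $\eta k\omega\le\omega^b\to0$. Fix $\theta'>0$ and take $\theta=\theta'/(k\omega)$ in (12). Since $\Phi(\theta)/\theta\to\nu(a)$ as $\theta\to0$, we get

$$\mathbb E\exp\big(-\theta'X_k/(k\omega)\big)\to e^{-\theta'\nu(a)} .$$

This proves (ii). □

## 4. Applications to Iteration Counts

Let $N_\varepsilon$ be the first $k$ with $\|e_k\|\le\varepsilon\|e_0\|$.

**Corollary 1.** *Under the hypotheses of Theorem 3, let $t\to0$ and $\varepsilon\to0$ with $\log(1/\varepsilon)\le\frac12(L/t)^{b/2}$. Then*

$$\frac{N_\varepsilon}{\sqrt{L/t}\,\log(1/\varepsilon)}\longrightarrow\frac1{\nu(a)}\in\Big[\frac1{2-a},\,1\Big]\qquad\text{in probability.}$$

**Proof of Corollary 1.** For fixed $r\in(0,1)$, apply Theorem 3(ii) at the two times $k=\lfloor(1\pm r)\log(1/\varepsilon)/(\nu\omega)\rfloor$. Since $X_k$ is nondecreasing, $N_\varepsilon$ lies between them with probability tending to $1$. Lemma 2 gives the range of the limit. □

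The limit $1/\nu(a)$ tends to $1$ as the eigenvalues merge and to $1/2$ as the condition number grows. Here $t\to0$ is taken first, with $A$ fixed.

**Residual stopping tests.** The experiments in [9] also stop when $F(z_k)$ is small. Let $N'_\varepsilon$ be the first $k$ with $\min\{\|F(x_k)\|,\|F(z_k)\|\}\le\varepsilon\|F(x_0)\|$. By (3),

$$N_{\varepsilon(L+t)/(at)}\le N'_\varepsilon\le N_{a\varepsilon}.$$

Thus $N'_\varepsilon$ has the order given by Corollary 1 when $\varepsilon=(t/L)^r$ with fixed $r>1$. Within the range of that corollary, it has the same limiting constant when $\log(1/\varepsilon)/\log(L/t)\to\infty$. For tolerances that are not small compared with $t/L$, the test on $z_k$ may stop the method earlier.

**Comparison with the general bound.** Under Assumption 1,

$$\|F(z_k)-F(x_k)\|=\|\lambda Ag\|\le\frac L{L+t}\|\lambda A_tg\|\le\frac L{L+t}\|g\|,$$

with equality on an eigenvector for $L$. The result of [8] therefore applies with $\vartheta=L/(L+t)$ and gives $O(L^2(\mu t)^{-1}\log(1/\varepsilon))$ iterations for $t\le L$. Theorem 1 replaces the product of $L/\mu$ and $L/t$ by their sum, and shows that the dependence on $t$ cannot be improved in the worst case.

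**Large systems.** Let $A$ be the tridiagonal matrix of order $n$ with diagonal entries $(L+\mu)/2$ and off-diagonal entries $(L-\mu)/4$. Theorem 2 applies with $\Delta=\pi/(n+1)$. For a uniformly random direction of $e_0$, a union bound shows that all its eigenvector components have modulus at least $n^{-2}\|e_0\|$ with probability $1-O(n^{-1/2})$. On this event,

$$N_\varepsilon\ge\min\Big\{\frac{n+1}{4\pi},\ \frac14\sqrt{\frac{L-\mu}t}\,\log\frac1{2n^2\varepsilon}\Big\}.$$

This holds for TSSP under Assumption 1. It also holds for one-step methods with shifted BB parameters, as long as they accept the unit step and the constraint is inactive.

## 5. Conclusions

Near the solution of a nonscalar symmetric positive definite system, a small shift determines the speed of TSSP with unit trial step. Without the shift, the residual of the recursion never decreases. As $t\to0$, the worst case costs order $L/t$ iterations per unit decrease of the log-error. For two eigenvalues, random starting points reduce this cost to $\nu^{-1}\sqrt{L/t}$ over the horizons covered by Theorem 3. In practical terms, any shift $t\in[\mu,L]$ guarantees $O((L/\mu)\log(1/\varepsilon))$ iterations under Assumption 1, whereas a very small shift can make a well-conditioned problem slow.

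Three questions remain open: the typical rate for three or more distinct eigenvalues, the almost sure rate for fixed $t$ as $k\to\infty$, and the extension of the limit law to nonlinear mappings.

## References

1. Barzilai, J.; Borwein, J.M. Two-point step size gradient methods. *IMA J. Numer. Anal.* **1988**, *8*, 141–148.
2. Yang, S.; Yuan, Y.-X. The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. *arXiv* **2026**, arXiv:2608.07839.
3. Li, D.; Jiang, X.; Hong, M. Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. *arXiv* **2026**, arXiv:2607.21579.
4. Solodov, M.V.; Svaiter, B.F. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*; Springer: Boston, MA, USA, 1998; pp. 355–369.
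5. Zhang, L.; Zhou, W. Spectral gradient projection method for solving nonlinear monotone equations. *J. Comput. Appl. Math.* **2006**, *196*, 478–484.
6. Yu, Z.; Lin, J.; Sun, J.; Xiao, Y.; Liu, L.; Li, Z. Spectral gradient projection method for monotone nonlinear equations with convex constraints. *Appl. Numer. Math.* **2009**, *59*, 2416–2423.
7. Liu, J.; Duan, Y. Two spectral gradient projection methods for constrained equations and their linear convergence rate. *J. Inequal. Appl.* **2015**, *2015*, 8.
8. Yoon, T.; Choudhury, S.; Greenberg, E.; Loizou, N. Polyak-type extragradient methods for monotone root-finding problems. *arXiv* **2026**, arXiv:2609.26581.
9. Awwal, A.M.; Wang, L.; Kumam, P.; Mohammad, H. A two-step spectral gradient projection method for system of nonlinear monotone equations and image deblurring problems. *Symmetry* **2020**, *12*, 874.
10. Pronzato, L.; Wynn, H.P.; Zhigljavsky, A.A. *Dynamical Search*; Chapman & Hall/CRC: Boca Raton, FL, USA, 2000.
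11. van den Doel, K.; Ascher, U. The chaotic nature of faster gradient descent methods. *J. Sci. Comput.* **2012**, *51*, 560–581.
12. Letac, G. Which functions preserve Cauchy laws? *Proc. Am. Math. Soc.* **1977**, *67*, 277–286.
13. Umeno, K.; Okubo, K. Exact Lyapunov exponents of the generalized Boole transformations. *arXiv* **2015**, arXiv:1510.08569.
14. Keller, G.; Liverani, C. Rare events, escape rates and quasistationarity: Some exact formulae. *J. Stat. Phys.* **2009**, *135*, 519–534.
15. Nemirovsky, A.S. Information-based complexity of linear operator equations. *J. Complex.* **1992**, *8*, 153–175.
16. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **1976**, *12*, 747–756.
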